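# A Computational Threshold for Matching Graphs with High-Dimensional Edge Features, under Planted Clique Conjectures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fused Network Gromov-Wasserstein (FNGW) distance compares graphs through feature vectors carried by their edges. We ask when an efficient algorithm can use the information in these features. We consider a graph with $n$ nodes and $T$ features per edge, and a relabeled copy with Gaussian noise at signal-to-noise ratio $\lambda$ per edge. For Gaussian features, the optimal FNGW plan is the hidden matching once $\lambda\ge C\log n/n$.

When $T\ge 2n^2$, we locate the threshold for efficient recovery with no logarithmic slack. Every constant $\lambda>0$ admits a polynomial-time algorithm. Every $\lambda\to0$ is intractable, assuming the partite hypergraph planted clique conjecture. The same dichotomy holds for every fixed graph whose $n^2\times T$ feature matrix has full row rank and bounded condition number. For Gaussian features of lower dimension, we obtain a statistical-computational gap of $\min(\sqrt T,n)\,n^{-\varepsilon}$. The partite conjecture for ordinary graphs already gives a gap when $T\ge C\log^8 n$. The hardness results hold along explicit infinite sequences of sizes $n$, and give no gap for scalar edge weights.

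## 1 Introduction

Gromov-Wasserstein (GW) distances [2] compare two graphs by optimizing over couplings of their nodes. Later variants accept directed edges [3] and node features [4]. Yang, Labeau and d'Alché-Buc [1] placed a feature vector on each edge and obtained the FNGW distance; see also [5]. Their learning methods all call a conditional gradient solver on a non-convex problem. GW distances are NP-hard to compute in the worst case [6], but this does not say what that solver, or any other, can achieve on typical inputs.

The standard test is to match a graph with a noisy relabeled copy. With one Gaussian weight per edge and correlation $\rho$, the matching becomes identifiable when $\rho^2$ is of order $\log n/n$ [7, 8]. Ding and Li [9] recover it in polynomial time for every constant $\rho$, and suggest that this is impossible when $\rho\to0$. The published evidence for such a barrier comes from low-degree polynomials [10, 11]. Recent work on attributed graphs adds features to the nodes and keeps the edges scalar [12, 13].

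Reductions from planted clique apply to all efficient algorithms. They are known for submatrix and tensor problems [14–17], and for locating a small graph inside a much larger one [18]. Matching graphs of equal size poses a further difficulty: the hidden object must be a bijection, whereas the vertices of a planted clique satisfy no such constraint. We know of no published reduction that locates the polynomial-time threshold for such a problem. This paper gives one for high-dimensional edge features, and so establishes a conditional analogue of the prediction of Ding and Li.

**Summary of contributions:**

- For well-conditioned features, which require $T\ge n^2$, we show that matching takes polynomial time when $\lambda$ is bounded below. Under the partite hypergraph planted clique conjecture, it is intractable whenever $\lambda\to0$ (Theorem 3.3). The solver of [1] is then within a factor $O(\log n)$ of the best possible signal-to-noise ratio.
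- For Gaussian features of any dimension, we prove hardness up to $\lambda=\min(\sqrt T,n)/n^{1+\varepsilon}$ under the hypergraph conjectures. For $\log n\le T\le n^{2/3}$, the partite conjecture for ordinary graphs suffices, and $n^\varepsilon$ improves to $O(\log^3 n)$ (Theorem 3.6).
- Under the hypergraph conjecture, we give a classification task that the FNGW distance solves and on which no efficient learner beats chance (Corollary 3.9).

**Notations:** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices and linear maps. Inner products of arrays are entrywise, with norm $\|\cdot\|_F$. The letters $G$ and $Z$ denote arrays of independent $N(0,1)$ entries. The matrix of a permutation $\psi$ is $P(i,j)=\mathbf 1\{\psi(i)=j\}$. A tensor $E\in\mathbb R^{n\times n\times T}$ has features $E(i,k)\in\mathbb R^T$ and slices $E[t]\in\mathbb R^{n\times n}$, and is also viewed as an $n^2\times T$ matrix. "With high probability" means with probability tending to one. Positive constants $c,C$ may change between lines.

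## 2 Matching with the FNGW Distance

We first define the model and record what can be done with unlimited computation. Proofs are in Appendix A.

**Definition 2.1 (FNGW distance with edge features only).** Consider two directed graphs on $[n]$ with uniform node weights and edge features $E,\tilde E$. Their quadratic FNGW distance [1] is the minimum of
$$\mathcal E(\pi)=\sum_{i,j,k,l}\|E(i,k)-\tilde E(j,l)\|^2\,\pi_{ij}\pi_{kl}$$
over all $\pi$ such that $n\pi$ is doubly stochastic.

This is the case $\alpha=1$, $\beta=0$ of [1]. Rescaling either tensor by a positive constant does not change the optimal plans.

**Definition 2.2 (Noisy copy).** Let $0<\rho\le 1/2$ and $T\le n^{O(1)}$. In the *planted model*, $\phi$ is a uniform permutation and
$$\tilde E(\phi(i),\phi(k))=\rho\,E(i,k)+\sqrt{1-\rho^2}\,Z(i,k).$$
In the *null model*, $\tilde E=Z$. An algorithm receives $(E,\tilde E)$. The signal-to-noise ratio per edge is $\lambda=\rho^2T$, and the *planted plan* is $P_\phi/n$.

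**Definition 2.3 (Gaussian and regular features).** The tensor $E$ is *Gaussian* if its entries are independent $N(0,1)$. For a fixed $\kappa\ge1$, it is *$\kappa$-regular* if $T\ge n^2$ and its $n^2$ singular values lie in $[\sqrt T/\kappa,\kappa\sqrt T]$. Constants below may depend on $\kappa$.

**Example 2.4.** Distinct one-hot edge labels, scaled by $\sqrt T$, are $1$-regular. Gaussian features with $T\ge2n^2$ are $4$-regular with high probability.

**Proposition 2.5.** *Let $E$ be Gaussian or $\kappa$-regular. In the planted model, the following hold with high probability.*

*(a) If $\lambda\ge C\log n/n$, the planted plan is the unique minimizer of $\mathcal E$.*

*(b) If $\lambda\ge C\log n$, the conditional gradient algorithm of [1], with exact line search, reaches it in one iteration.*

Both parts are union bounds of a known type; compare [7, 8, 19] for (a) and [20] for (b). The two conditions differ by a factor $n$. The next section asks how much of this factor a better algorithm could remove.

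## 3 The Computational Threshold

### 3.1 Planted Clique Conjectures

Two sequences of laws are *indistinguishable* if, for every randomized polynomial-time test, the difference of the acceptance probabilities tends to zero. As in [15, 16], algorithms may sample Gaussians and perform linear algebra over the reals. Parameters and deterministic tensors $E$ are assumed computable from $n$ in polynomial time. Arbitrary $E$ is covered if the conjecture below is assumed against algorithms with polynomial advice.

**Conjecture 3.1 ($\mathrm{PC}_s$; Brennan and Bresler [16]).** *Fix $s\ge2$. Split $qm$ vertices into $q$ known parts of size $m$, where $q\to\infty$, $m/q\to\infty$ and $m\le q^{O(1)}$. The following are indistinguishable:*

- *the hypergraph containing each $s$-subset independently with probability $1/2$;*
- *the same hypergraph, after choosing one uniform vertex in each part and adding all $s$-subsets of the chosen vertices.*

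The case $s=2$ is the partite planted clique conjecture for ordinary graphs.

**Definition 3.2 (Intractability).** Matching is *intractable* along a sequence of sizes $n$ if, along that sequence:

1. the planted and null models are indistinguishable;
2. for every $\delta>0$ and every polynomial-time algorithm, the probability of returning a permutation that agrees with $\phi$ on at least $\delta n$ nodes tends to zero.

Intractability along one infinite sequence excludes any algorithm that succeeds for all large $n$.

### 3.2 High-Dimensional Edge Features

**Theorem 3.3 (Computational threshold).** *Let $E$ be $\kappa$-regular, or Gaussian with $T\ge2n^2$.*

*(a) For every constant $\lambda_0>0$, a polynomial-time algorithm recovers $\phi$, and hence the optimal FNGW plan, with high probability whenever $\lambda\ge\lambda_0$.*

*(b) Assume $\mathrm{PC}_8$. If $\lambda\to0$, at any rate, matching is intractable along the perfect squares.*

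Part (a) adapts the seed-guessing spectral method of Alon, Krivelevich and Sudakov [21]. Part (b) has two ingredients.

A $q\times m$ *selector* is a $0/1$ matrix with exactly one $1$ in each row. It records the position of a partite clique. The first ingredient turns the clique into a Gaussian tensor.

**Proposition 3.4.**

*(i) Assume $\mathrm{PC}_{2s}$, and let $X$ be a uniform $q\times q$ selector. For every sequence $\mu\to0$, the tensors $\mu X^{\otimes s}+G$ and $G$ are indistinguishable.*

*(ii) Assume $\mathrm{PC}_2$, and let $X$ be a uniform $q\times q\lceil\log q\rceil$ selector. For $\mu\le c/\sqrt{\log q}$, the tensors $\mu X^{\otimes2}+G$ and $G$ are indistinguishable.*

Reductions with a logarithmic loss, such as (ii), are known [14–17]. In (i) we avoid that loss by summing over additional hypergraph indices.

The second ingredient produces an exact bijection. It uses two rounds of a Feistel network, a classical construction of permutations [22].

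**Lemma 3.5.** *Let $X$ be a $q\times q$ selector indexed by $\mathbb Z_q$. Then*
$$P\big((a,b),(a',b')\big)=X(a,b'-b)\,X(b',a'-a)$$
*is a $q^2\times q^2$ permutation matrix. It is obtained from $X\otimes X$ by a reordering of entries that does not depend on $X$.*

A relabeled graph is a linear function of $P\otimes P$. Indeed, define
$$(\mathcal A_E\Theta)(j,l)=\sum_{i,k}\Theta(i,j,k,l)\,E(i,k).\tag{1}$$
Then $\mathcal A_E(M\otimes M)$ has slices $M^{\mathsf T}E[t]M$ for every matrix $M$, and $\|\mathcal A_E\|=\|E\|$. This leads to the following reduction.

> **Algorithm 1: From a clique tensor to a noisy graph**
>
> **Input:** $E$ on $n=q^2$ nodes, and $Y$ equal to $\nu X^{\otimes4}+G$ or to $G$, where $\nu\ge\rho\|E\|$.
>
> 1. Reorder the entries of $Y$ by Lemma 3.5, so that $X^{\otimes 4}$ becomes $P\otimes P$.
> 2. Set $\Lambda=(\rho/\nu)\mathcal A_E$ and $\tilde E=\Lambda Y+(I-\Lambda\Lambda^{\mathsf T})^{1/2}G'$.
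> 3. Relabel the nodes of $\tilde E$ uniformly at random.
>
> **Output:** $(E,\tilde E)$.

### 3.3 Edge Features of Lower Dimension

**Theorem 3.6 (Hardness in lower dimension).** *Let $E$ be Gaussian.*

*(a) Assume $\mathrm{PC}_2$. Matching is intractable along the powers of $4$ if $T\ge\log n$ and*
$$\lambda\le c\,\frac{\min(\sqrt T,n^{1/3})}{n\log^3n}.$$

*(b) Assume $\mathrm{PC}_s$ for every $s$, and fix $\varepsilon>0$. Matching is intractable along the sizes $n=q^{2\lceil2/\varepsilon\rceil}$ if*
$$\lambda\le\frac{\min(\sqrt T,n)}{n^{1+\varepsilon}}.$$

By Proposition 2.5, $T\ge C\log^8n$ features therefore give a range of $\lambda$ in which the optimal FNGW plan is the hidden matching but, under $\mathrm{PC}_2$, cannot be found efficiently.

The proof restricts the permutation to classes of size $L\approx\sqrt T$, which lowers the norm of (1). It simulates only the centered part of the permutation, so the signal in the class averages is lost. We show that this loss is statistically invisible when the classes are kept secret.

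Write $n=LR$ with $L\ge2$, and identify $[n]$ with $[L]\times[R]$. Draw independent uniform permutations $\sigma_1,\dots,\sigma_L$ of $[R]$, and let class $u\in[R]$ be $\{(\ell,\sigma_\ell(u)):\ell\in[L]\}$. Let $J$ be the orthogonal projection onto vectors that are constant on each class. Put
$$J_0=\frac{\mathbf 1\mathbf 1^{\mathsf T}}n,\qquad H=J_0+\frac L{L-1}(I-J).\tag{2}$$

**Proposition 3.7 (Hiding the classes).** *Let $E$ be Gaussian and independent of $H$. If $\lambda n/L\to0$ and $\rho^4n^2T\to0$, then the total variation distance between the laws of*
$$\big(E,\ (\rho HE[t]H+Z[t])_{t\le T}\big)\qquad\text{and}\qquad(E,\ \rho E+Z)$$
*tends to zero.*

**Remark 3.8 (Undirected and binary graphs).** Replacing each slice $A$ of both graphs by $(A+A^{\mathsf T})/\sqrt2$ gives $T$ layers of correlated Gaussian Wigner matrices. Taking signs then gives $T$ layers of correlated Erdős–Rényi graphs of density $1/2$, with correlation $\frac2\pi\arcsin\rho$. The hardness results for Gaussian features pass to both models.

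### 3.4 Graph Classification

The FNGW distance is used in [1] to classify graphs. Theorem 3.3 shows that, for this purpose, it cannot always be replaced by an efficiently computable kernel or network.

**Corollary 3.9.** *Let $T=2n^2$. Let $E_0,E_1$ have distinct one-hot edge labels, scaled by $\sqrt T$ and taken from disjoint label sets. An example is a uniform class $y\in\{0,1\}$ together with a noisy copy of $E_y$. Suppose that $\lambda\ge16\log n/n$ and $\lambda\to0$.*

*The rule that picks the template nearest in FNGW distance has error tending to zero. Under $\mathrm{PC}_8$, every polynomial-time learner given polynomially many examples has error tending to $1/2$ along the perfect squares.*

## 4 Conclusion

For well-conditioned edge features, the FNGW distance identifies the hidden matching down to $\lambda$ of order $\log n/n$. Under $\mathrm{PC}_8$, efficient algorithms need $\lambda$ to stay bounded away from zero, and this condition is also sufficient. A conditional gap persists for Gaussian features of polylogarithmic dimension.

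Two questions remain open. For $T\ll n^2$, our bounds do not reach constant $\lambda$, and they give no gap for $T=1$. We also do not know whether the exact threshold follows from $\mathrm{PC}_2$ alone.

## Appendix A: Technical Proofs

We use four standard facts.

- **(F1)** [23] For $a\le b$, all singular values of a standard Gaussian $a\times b$ matrix are within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$.
- **(F2)** [24, Theorem 5.1.1] If $S$ is a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $b$, then $\mathbb E\|S\|\le2\|\mathbb ES\|+b\log d$.
- **(F3)** [25] For a uniform permutation $\sigma$ of $[R]$ and nonnegative functions $f_u$ on $[R]$,
$$\mathbb E\prod_uf_u(\sigma(u))\le\prod_u\Big(\frac1R\sum_vf_u(v)^2\Big)^{1/2}.$$
- **(F4)** For $0\le\eta\le1/2$,
$$\mathrm{KL}\big(N(u,(1-\eta)I_d)\,\big\|\,N(v,I_d)\big)\le\tfrac12\big(\|u-v\|^2+d\eta^2\big).$$

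By (F4) and Pinsker's inequality, if $\rho^4n^2T\to0$, dropping the factor $\sqrt{1-\rho^2}$ in Definition 2.2 changes the joint law of $(E,\tilde E,\phi)$ by $o(1)$ in total variation.

We also use the following device, which underlies Gaussian cloning and the rotations of [15, 16].

**Lemma A.1 (Linear transfer).** *Given $Y=\theta+G$ with $\theta$ unknown, and a linear map $\Lambda$ with $\|\Lambda\|\le1$, one can efficiently sample from the law of $\Lambda\theta+G$.*

*Proof.* Output $\Lambda Y+(I-\Lambda\Lambda^{\mathsf T})^{1/2}G'$, with $G'$ independent of $G$. ∎

Pure noise is mapped to pure noise. The map $\theta\mapsto(\theta,\dots,\theta)/\sqrt j$ gives $j$ copies with independent noise.

### A.1 Proof of Proposition 2.5: Recovery by the FNGW Plan

Assume without loss of generality that $\phi$ is the identity.

Let $(u_e)$ be a finite family in $\mathbb R^T$ that is either standard Gaussian or has pairwise squared distances at least $2T/\kappa^2$. Put $\tilde u_e=\rho u_e+\sqrt{1-\rho^2}\,z_e$, with independent standard Gaussian $z_e$. We claim that, for a permutation $\sigma$ moving $d$ indices,
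$$\mathbb P\Big(\sum_e\langle u_{\sigma e},\tilde u_e\rangle\ge\sum_e\langle u_e,\tilde u_e\rangle\Big)\le e^{-c\lambda d}.\tag{3}$$

Set $D=\sum_e\|u_e-u_{\sigma e}\|^2$. Given $u$, the second sum minus the first has law $N(\rho D/2,(1-\rho^2)D)$. The conditional probability is therefore at most $e^{-\rho^2D/8}$. In the separated case, $D\ge2dT/\kappa^2$. In the Gaussian case, the cycles of $\sigma$ contain at least $d/3$ disjoint pairs $\{e,\sigma e\}$, so
$$\mathbb Ee^{-\rho^2D/8}\le(1+\rho^2/2)^{-Td/6}\le e^{-\lambda d/24}.$$
This proves (3).

(a) Let $F(\sigma,\tau)=\sum_{i,k}\langle E(\sigma i,\tau k),\tilde E(i,k)\rangle$. Write $n\pi^{\mathsf T}=\sum_\sigma w_\sigma P_\sigma$ as a convex combination of permutation matrices. Then
$$\mathcal E(\pi)=\frac{\|E\|_F^2+\|\tilde E\|_F^2}{n^2}-\frac2{n^2}\sum_{\sigma,\tau}w_\sigma w_\tau F(\sigma,\tau).\tag{4}$$
It suffices to show that $F$ is uniquely maximized at $(\mathrm{id},\mathrm{id})$.

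Let $j$ be the larger of the numbers of points moved by $\sigma$ and $\tau$. At most $n^{2j}$ pairs have a given $j$, and each moves at least $nj$ edges. Regular features satisfy the separation hypothesis of (3). The failure probability is thus at most $\sum_{j\ge2}n^{2j}e^{-c\lambda nj}=o(1)$.

(b) Put $u_i=n^{-1/2}\sum_kE(i,k)$, and define $\tilde u_j$ likewise from $\tilde E$. These vectors satisfy the hypotheses of (3). The algorithm starts from the product plan. Up to row and column terms, its linearized cost there is a negative multiple of $\langle u_i,\tilde u_j\rangle$. By (3), the linear subproblem returns the planted plan except with probability $\sum_{j\ge2}n^je^{-c\lambda j}=o(1)$. By (a), exact line search takes the full step. ∎

### A.2 Proof of Theorem 3.3(a): A Polynomial-Time Algorithm

By (F1), the Gaussian case reduces to the regular one. The pseudoinverse of $E$ satisfies $EE^+=I$ and $\|E^+\|\le\kappa/\sqrt T$.

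Right multiplication by $E^+$ sends the signal in $\tilde E(\phi(i),\phi(k))$ to $\rho$ times the basis vector indexed by $(i,k)$. Let $p\in\{0,1\}^{n^2}$ list the entries of $P_\phi$. After reordering, Lemma A.1 gives three $n^2\times n^2$ matrices
$$Y_t=\nu pp^{\mathsf T}+G_t,\qquad t=1,2,3,$$
with independent noise and $\nu=\sqrt{\lambda_0/3}/\kappa$.

Choose a constant $j$ such that $\eta=e^{-j\nu^2/8}$ satisfies $3\sqrt{2\eta}\le\nu/12$. For each of the at most $n^j$ guesses of $\phi(1),\dots,\phi(j)$, let $\mathcal S$ be the set of guessed pairs and do the following.

1. Form $\mathcal C=\{a\in[n]^2:\sum_{b\in\mathcal S}Y_1(a,b)\ge j\nu/2\}$.
2. Compute top unit singular vectors $u,v$ of $Y_2[\mathcal C,\mathcal C]$, and pad them with zeros.
3. Record the $n$ coordinates of $Y_3u$ that are largest in absolute value.

Among the recorded sets that form a permutation, return one of least FNGW cost. By Proposition 2.5(a), it suffices to analyze the correct guess.

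Pairs enter $\mathcal C$ independently. A false pair enters with probability at most $\eta$, and a true pair with probability at least $1/2$. With high probability, $|\mathcal C|\le2\eta n^2$ and $\mathcal C$ contains $K\ge n/3$ true pairs. By (F1),
$$\|G_2[\mathcal C,\mathcal C]\|\le3\sqrt{2\eta}\,n\le\nu K/4.$$
Hence $u^{\mathsf T}Y_2v\ge3\nu K/4$ and $\langle u,p\rangle\langle v,p\rangle\ge K/2$. Since $|\langle v,p\rangle|\le\sqrt K$, we obtain $|\langle u,p\rangle|\ge\sqrt K/2$.

Finally, $Y_3u=\nu\langle u,p\rangle p+N(0,I)$. The nonzero signal coordinates have order $\sqrt n$, while all noise coordinates are $O(\sqrt{\log n})$ with high probability. Step 3 therefore returns the support of $p$. ∎

### A.3 Proof of Proposition 3.4: From Cliques to Gaussian Tensors

For each potential hyperedge $e$, draw an independent half-normal variable. Give it the sign $+$ if $e$ is present and $-$ otherwise, and call the result $\xi_e$. Given the clique, these variables are independent. They are standard Gaussian off the clique and half-normal on it.

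Consider $N^{-1/2}$ times a sum of $N$ such variables, of which $K\le N/2$ are on the clique. Given those $K$ variables, with sum $S$, its law is $N(S/\sqrt N,1-K/N)$. Since $\operatorname{Var}S\le K$, (F4) and convexity of relative entropy give
$$\mathrm{KL}\Big(\text{its law}\,\Big\|\,N\big(\sqrt{2/\pi}\,K/\sqrt N,\,1\big)\Big)\le K/N.\tag{5}$$

(i) Choose integers $\omega\to\infty$ with $\omega\le q$ and $\mu\le\omega^{-2s}/2$. Take an instance of $\mathrm{PC}_{2s}$ with $q(1+2s\cdot s^s)$ parts of size $m=\omega q$. Call the first $q$ parts *working* parts. Split the others into groups $W_{\tau,j}$ of $q$ parts each, for $\tau\in[s^s]$ and $j\in[2s]$.

Let $v$ be an ordered $s$-tuple of working vertices, with repetitions allowed. Let $V$ be its set of entries and $d=|V|$. Let $\tau$ be the lexicographic rank of $v$ among the tuples with entry set $V$. Define $Y(v)$ as the normalized sum of $\xi_e$ over
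$$e=V\cup\{w_1,\dots,w_{2s-d}\},\qquad w_j\in W_{\tau,j}.$$
Each such $e$ determines $V$ and $\tau$, so different tuples use disjoint sets of hyperedges. The entries of $Y$ are therefore independent given the clique. Under the null hypothesis, $Y$ is exactly standard Gaussian.

If $V$ is not contained in the clique, then $Y(v)\sim N(0,1)$. For the other $q^s$ tuples, (5) applies with $N=(qm)^{2s-d}$ and $K=q^{2s-d}$. The total relative entropy is at most $q^sm^{-s}=\omega^{-s}=o(1)$. The target means equal $\sqrt{2/\pi}\,\omega^{-(2s-d)/2}$, which is at least $\omega^{-s}/2$ and depends only on $d$.

Applying Lemma A.1 entrywise, we obtain $\frac12\omega^{-s}X_0^{\otimes s}+G$ up to $o(1)$ in total variation. Here $X_0$ is the $q\times m$ selector of the working clique vertices.

Now add together the columns of $X_0$ whose indices agree modulo $q$. This map has norm $\sqrt\omega$ and yields a uniform $q\times q$ selector $X$. Its $s$-th tensor power has norm $\omega^{s/2}$. Since $\mu\le\omega^{-3s/2}/2$, Lemma A.1 produces $\mu X^{\otimes s}+G$.

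(ii) Take $2q$ parts of size $m=q\lceil\log q\rceil$, the first $q$ being working parts. For a working vertex $v$, let $Y(v,v)$ be the normalized sum of $\xi_{\{v,w\}}$ over the $qm$ non-working vertices. By (5), clique vertices give mean $\sqrt{2q/(\pi m)}$, with total relative entropy at most $q/m=o(1)$.

For the off-diagonal entries we use a rejection kernel, as in [14, 15]. Put $t=4\sqrt{\log q}$ and $\nu=1/(4t)$. Let
$$f_0(z)=(e^{\nu z-\nu^2/2}-1)\mathbf 1\{|z|\le t\},\qquad f=f_0-\mathbb Ef_0(N(0,1)).$$
Then $|f|\le1$. Replace a present edge by a sample with density $1+f$ relative to $N(0,1)$, and an absent edge by a sample with density $1-f$.

Off the clique, the result is exactly $N(0,1)$. On the clique, it is within $O(q^{-8})$ of $N(\nu,1)$ in total variation, and there are fewer than $q^2$ such edges. Lemma A.1 duplicates each off-diagonal entry and lowers all planted means to $\mu$. ∎

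### A.4 Proof of Lemma 3.5 and Theorem 3.3(b): Hardness at the Threshold

Let $x(a)$ be the position of the $1$ in row $a$ of $X$. The matrix in Lemma 3.5 represents the composition of the two bijections
$$(a,b)\mapsto(a,b+x(a)),\qquad(a,b')\mapsto(a+x(b'),b').$$
Moreover, $(a,b,a',b')\mapsto(a,b'-b,b',a'-a)$ is a bijection of $\mathbb Z_q^4$. This proves the lemma.

We prove intractability under two conditions: $\rho^4n^2T\to0$, and $\rho\|E\|\le\nu$ with high probability for some $\nu\to0$. They hold for regular features when $\lambda\to0$, since $\rho\|E\|\le\kappa\sqrt\lambda$ and $\rho^4n^2T\le\lambda^2$. By (F1), they also hold for Gaussian features of any dimension when
$$\rho^2(T+n^2)\to0.\tag{6}$$
We may increase $\nu$ so that $\nu\ge1/\log n$.

**Detection.** Apply Proposition 3.4(i) with $s=4$ and $\mu=\sqrt2\,\nu$. Lemmas A.1 and 3.5 give two copies of $\nu P\otimes P+G$ with independent noise, jointly indistinguishable from pure noise.

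Run steps 2 and 3 of Algorithm 1 on the first copy. In the planted case, step 2 gives slices $\rho P^{\mathsf T}E[t]P+Z[t]$. Step 3 makes the hidden permutation uniform and independent of $E$ and of the noise. By the observation after (F4), the output is within $o(1)$ of the planted model. Pure noise is mapped to the null model. The two models are therefore indistinguishable.

**Recovery.** Suppose an algorithm matches $\delta n$ nodes with probability bounded below along a subsequence. Undo the relabeling of step 3 to obtain a permutation matrix $\hat P$. Let $Y'$ be the second copy, and compute
$$\langle Y',\hat P\otimes\hat P\rangle/n.\tag{7}$$
The noise in $Y'$ is independent of $(P,\hat P)$. Under the null hypothesis, (7) is $N(0,1)$. Under the planted hypothesis, its conditional law is $N(\nu\langle P,\hat P\rangle^2/n,1)$.

When the algorithm succeeds, this mean is at least $\nu\delta^2n\to\infty$. Thresholding at $\nu\delta^2n/2$ then contradicts Proposition 3.4(i). ∎

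### A.5 Proof of Proposition 3.7: The Classes Are Invisible

Let $H'$ be an independent copy of $H$. Put $\Delta=H\otimes H-I$ and $\Delta'=H'\otimes H'-I$. Since $0\preceq H\preceq2I$, both have norm at most $3$.

Given $E$, the first law is a Gaussian location mixture. Its $\chi^2$ divergence from the second therefore satisfies
$$1+\chi^2=\mathbb E\exp\Big(\rho^2\sum_t\langle\Delta E[t],\Delta'E[t]\rangle\Big).$$
Let $S$ be the symmetric part of $\Delta\Delta'$. Integrating over $E$ gives $\det(I-2\rho^2S)^{-T/2}$. As $\rho\to0$,
$$1+\chi^2\le e^{C\rho^4n^2T}\,\mathbb Ee^{\lambda\operatorname{tr}\Delta\Delta'}.\tag{8}$$

**The trace.** Let $Q_\ell(u,u')=\mathbf 1\{\sigma_\ell(u)=\sigma'_\ell(u')\}$. These are independent uniform $R\times R$ permutation matrices. Put
$$\bar Q_\ell=Q_\ell-\mathbf 1\mathbf 1^{\mathsf T}/R,\qquad U=\sum_{\ell<\ell'}\langle\bar Q_\ell,\bar Q_{\ell'}\rangle.$$
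The entries of $\sum_\ell Q_\ell$ are the intersection sizes of the two partitions. Hence
$$\operatorname{tr}JJ'=\frac{LR+L(L-1)+2U}{L^2}.$$
Substituting in (2) gives
$$\operatorname{tr}H=n+1,\qquad\operatorname{tr}HH'=n+2+\zeta,\qquad\zeta=\frac1{L-1}+\frac{2U}{(L-1)^2}.$$
Consequently,
$$\operatorname{tr}\Delta\Delta'=(n+2+\zeta)^2-2(n+1)^2+n^2=2+2(n+2)\zeta+\zeta^2.$$
Since $0\le\operatorname{tr}HH'\le4n$, we have $|\zeta|\le4n$. With $\gamma=\lambda n/L\to0$, it follows that
$$\lambda\operatorname{tr}\Delta\Delta'\le C\gamma\,(1+|U|/L).\tag{9}$$

**An exponential moment.** Let $S_\ell=\sum_{j\le\ell}\bar Q_j$, and let $U_\ell$ be the sum defining $U$, restricted to the first $\ell$ matrices. Then
$$U_{\ell+1}=U_\ell+\langle S_\ell,Q_{\ell+1}\rangle,\qquad\|S_\ell\|_F^2=\ell(R-1)+2U_\ell.$$
The rows of $S_\ell$ sum to zero, and its entries are at most $L$ in absolute value. Let $|\theta|\le1/(2L)$. By (F3) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$,
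$$\mathbb E\big[e^{\theta\langle S_\ell,Q_{\ell+1}\rangle}\,\big|\,Q_1,\dots,Q_\ell\big]\le e^{2\theta^2\|S_\ell\|_F^2/R}.$$
Therefore
$$\mathbb Ee^{\theta U_{\ell+1}}\le e^{2\theta^2L}\,\mathbb Ee^{(\theta+4\theta^2/R)U_\ell}.$$

Iterate from $\theta=\pm1/(16L)$ down to $U_1=0$. While $|\theta|\le1/(8L)$, each step changes $\theta$ by at most $1/(16L^2)$. There are fewer than $L$ steps, so this bound on $\theta$ persists. We obtain $\mathbb Ee^{\pm U/(16L)}\le2$.

By Jensen's inequality, $\mathbb Ee^{C\gamma|U|/L}\le4^{16C\gamma}\to1$. Together with (8) and (9), this gives $\chi^2\to0$. ∎

### A.6 Proof of Theorem 3.6: Hardness in Lower Dimension

**Step 1: the class size.** In case (a), let $L$ be the largest power of $4$ not exceeding $\min(\sqrt T,n^{1/3})$.

In case (b), put $r=\lceil2/\varepsilon\rceil$, so that $n=q^{2r}$. Let $L=q^{2a}$, where $a\ge1$ is minimal subject to $L\ge\min(\sqrt T,n)$. Then $L\le n^{\varepsilon/2}\min(\sqrt T,n)$, and the hypothesis gives
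$$\rho^2T\le n^{-\varepsilon}L/n,\qquad\rho^2L^2\le n^{-\varepsilon/2}L/n.$$
By splitting into finitely many subsequences, we may assume that $a$ is fixed. If $a=r$, then (6) holds and Section A.4 applies. So assume $a<r$.

In both cases $L\to\infty$ and, with $R=n/L$,
$$\rho^2(T+L^2+\log n)\le\frac{c_0}{R\log^3n},\tag{10}$$
where $c_0$ is as small a constant as we wish. This implies $\lambda n/L\to0$ and $\rho^2nL\to0$. Their product is $\rho^4n^2T$, so the hypotheses of Proposition 3.7 hold.

Draw classes as in Section 3.3. For a permutation matrix $P$ that preserves each class, $JP=J$ and $J_0P=J_0$. Thus
$$M:=HP=J_0+\frac L{L-1}(P-J).$$

**Step 2: a linear encoding of $M$.** We construct a map $\mathcal D$, independent of the selector $X$, such that
$$\mathcal D(X^{\otimes s})=M,\qquad\|\mathcal D\|^2\le C\sqrt R\log n,\tag{11}$$
for a class-preserving $P$ determined by $X$. Let $\Pi_{u,x}$ be independent uniform $L\times L$ permutation matrices, and let $\bar\Pi_{u,x}=\Pi_{u,x}-\mathbf 1\mathbf 1^{\mathsf T}/L$.

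*Case (a), with $s=1$.* The numbers $q=\sqrt{nL}$ and $h=\sqrt{n/L^3}$ are integers, with $qh=R$ and $hL=q/L=\sqrt R$. Let $X$ be a $q\times m$ selector with $m=q\lceil\log q\rceil$, and let $x(i)$ be the position of the $1$ in row $i$. Index the classes by $(i,u)\in[q]\times[h]$, and let $P$ act on class $(i,u)$ by $\Pi_{u,x(i)}$.

Then $P-J$ is obtained by applying one matrix $D$ to every row of $X$. The columns of $D$ are the independent vectors $d_x=(\bar\Pi_{u,x})_{u\le h}$. They satisfy
$$\|d_x\|^2=h(L-1),\qquad\|\mathbb Ed_xd_x^{\mathsf T}\|=1/(L-1).$$
By (F2), $\mathbb E\|D\|^2\le C(m/L+hL\log n)\le C\sqrt R\log n$.

The entries of $X$ sum to $q$. So $J_0$ is also a linear image of $X$, under a map of norm $\sqrt{m/q}$.

*Case (b), with $s=r+a$.* Let $X$ be a $q\times q$ selector. Kronecker powers of selectors are selectors. By Lemma 3.5, $X^{\otimes2a}$ is therefore a reordering of an $L\times L$ permutation matrix $P_0$. The remaining factor $W=X^{\otimes(r-a)}$ is an $h\times h$ selector, with $h=\sqrt R$. Let $w(i)$ be the position of the $1$ in its row $i$.

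Index the classes by $(i,u)\in[h]^2$, and let $P$ act on class $(i,u)$ by $\Pi_{u,w(i)}P_0$. The corresponding block of $P-J$ is
$$\sum_x\bar\Pi_{u,x}\,W(i,x)P_0.$$
This is linear in $W\otimes P_0$, with norm at most that of the block matrix $D=(\bar\Pi_{u,x})_{u,x\le h}$. Its block columns $D_x$ are independent, with $\|D_x\|^2=h$ and $\|\mathbb ED_xD_x^{\mathsf T}\|=1$. By (F2), $\mathbb E\|D\|^2\le Ch\log n$.

The $q^{2s}$ entries of $X^{\otimes s}$ sum to $q^s$. So $J_0$ is its image under a map of norm one.

In both cases, Markov's inequality gives (11) with probability at least $1/2$. We redraw the $\Pi_{u,x}$ until it holds, giving up after $n$ attempts.

**Step 3: from the tensor to the graph.** Apply Proposition 3.4 to $X^{\otimes2s}$ with $\mu=c/\sqrt{\log n}$, using part (ii) in case (a) and part (i) in case (b). By (11) and Lemma A.1 applied to a multiple of $\mathcal D\otimes\mathcal D$, we obtain two copies, with independent noise, of
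$$\nu M\otimes M+G,\qquad\nu^2=\frac{c}{R\log^3n}.$$
Under the null hypothesis both copies are pure noise.

Let $\mathcal V_0$ be the space of matrices that are block diagonal along the classes and have zero row and column sums. Then $M$ lies in the orthogonal sum $\mathcal V=\mathcal V_0\oplus\mathbb RJ_0$. We bound $\mathcal A_E$ on the four orthogonal pieces of $\mathcal V\otimes\mathcal V$.

- On $\mathcal V_0\otimes\mathcal V_0$, its norm is at most the largest norm of an $L^2\times T$ submatrix of $E$ indexed by a pair of classes.
- On $\mathcal V_0\otimes J_0$, it is at most the largest norm of an $L\times T$ matrix with rows $n^{-1/2}\sum_kE(i,k)$, for $i$ in one class. The piece $J_0\otimes\mathcal V_0$ is symmetric.
- On $J_0\otimes J_0$, it is the norm of $n^{-1}\sum_{i,k}E(i,k)$.

Each of these $O(n^2)$ matrices is standard Gaussian. By (F1), with high probability, $\mathcal A_E$ has squared norm at most $C(T+L^2+\log n)$ on $\mathcal V\otimes\mathcal V$.

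By (10), Lemma A.1 applies to $(\rho/\nu)\mathcal A_E$ composed with the projection onto $\mathcal V\otimes\mathcal V$. From the first copy it produces the slices
$$\rho M^{\mathsf T}E[t]M+Z[t]=P^{\mathsf T}\big(\rho HE[t]H+Z'[t]\big)P,$$
where $Z'$ is standard Gaussian and independent of $(E,H,P)$.

After a uniform relabeling, the hidden permutation $\phi$ is uniform and independent of $(E,H,Z')$. By Proposition 3.7 and (F4), the joint law of $(E,\tilde E,\phi)$ is within $o(1)$ of the planted model. Pure noise is mapped to the null model. This proves that the two models are indistinguishable.

**Step 4: recovery.** Use statistic (7) on the second copy. In the planted case, its conditional mean is now $\nu\langle M,\hat P\rangle^2/n$. Since $\langle J,\hat P\rangle\le n/L$, the event $\langle P,\hat P\rangle\ge\delta n$ implies $\langle M,\hat P\rangle\ge\delta n/2$ for large $n$. As $\nu n\to\infty$, a recovery algorithm would again give a test contradicting Proposition 3.4. ∎

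### A.7 Proof of Corollary 3.9: Classification

The two templates have equal Frobenius norms. By (4), the nearest one is the one with the larger maximum of $n^{-2}\sum_{\sigma,\tau}w_\sigma w_\tau F(\sigma,\tau)$.

For the correct template, the planted plan gives a Gaussian variable with mean $\sqrt{\lambda T}$ and variance at most $T/n^2$. With high probability it is at least $(4-o(1))\sqrt{T\log n/n}$.

For the other template, each $F(\sigma,\tau)/n^2$ is a centered Gaussian with variance at most $T/n^2$. A union bound over the $(n!)^2$ pairs shows that, with high probability, all are at most $3\sqrt{T\log n/n}$. The nearest-template rule therefore succeeds.

Both templates are $1$-regular. By Theorem 3.3(b), a noisy copy of either is indistinguishable from pure noise, so the two classes are indistinguishable from each other. The templates are explicit, so a test can generate its own training set and run any polynomial-time learner on it. The error of that learner must therefore tend to $1/2$. ∎
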